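\documentclass[journal,letterpaper,final,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\bs{\mathbf{s}}
\def\cX{\mathcal{X}}
\def\cF{\mathcal{F}}
\def\sH{\mathsf{H}}
\def\sI{\mathsf{I}}
\title{Polarization with scaling exponent at most 3.66\\ for all channels with large input alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
For every input alphabet size $q$, a single deterministic two-by-two transformation is shown to polarize all $q$-ary discrete memoryless channels with a scaling exponent bounded independently of $q$. For all sufficiently large $q$, prime or composite, the exponent is at most $3.66$. This is close to optimal for transformations given by a Latin square, whose worst-case exponent is at least $3.579$. When $q$ is a sufficiently large prime power the transformation is explicit: a field addition followed by an inversion. For large $q$ and block error probability $2^{-N^\beta}$ with $0.4\le\beta<1/2$, the resulting codes come within $N^{-(1-h_2(\beta))+o(1)}$ of the symmetric capacity, where $h_2$ is the binary entropy function. No Latin-square transformation attains a better power of $N$ on all channels.
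\end{abstract}
\begin{IEEEkeywords}
Channel polarization, polar codes, scaling exponent.
\end{IEEEkeywords}

\section{Speed of polarization}
\label{sec:review}

The polar codes of Ar{\i}kan~\cite{Ari} are built from a transformation that turns two copies of a channel $W$ into two channels $W^-$ and $W^+$. Applying it $n$ times gives $N=2^n$ channels $W^\bs$, $\bs\in\{+,-\}^n$, nearly all of which are close to noiseless or close to useless. \c Sa\c so\u glu, Telatar and Ar{\i}kan~\cite{STA} proved that the map $(u_1,u_2)\mapsto(u_1+u_2,u_2)$ has this effect on every channel whose input alphabet size $q$ is prime. They showed that the binary error bound $2^{-N^\beta}$, $\beta<1/2$, of~\cite{AT} carries over, and they treated composite $q$ by random permutations or by factoring $q$. Deterministic transformations for every $q$ were found later by \c Sa\c so\u glu~\cite{Sas}. The polarizing matrices and binary operations were characterized in~\cite{MT,Nas}.

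This note concerns how fast polarization takes place. All channels below have finite alphabets. Let $I(W)$ be the symmetric capacity with logarithms to the base $q$, and let $H(W)=1-I(W)$. We seek bounds of the form
\begin{equation}
\label{eq:polar}
\frac1{2^n}\sum_{\bs\in\{+,-\}^n}I(W^\bs)\bigl(1-I(W^\bs)\bigr)\le 5\cdot2^{-n/\mu}
\qquad\text{for all $q$-ary $W$ and all $n\ge0$.}
\end{equation}
Such a bound leads to codes that operate within about $N^{-1/\mu}$ of $I(W)$, and one says that the \emph{scaling exponent} is at most $\mu$.

For binary symmetric-output channels the exponent is finite~\cite{GX,HAU}, and at most $4.63$~\cite{MHU,WLVG}. For the binary erasure channel it is at least $3.579$, and its numerical value is $3.627$~\cite{HAU}. The work closest to this note is that of Guruswami and Velingker~\cite{GV}. They proved for prime $q$ that $H(W)-H(W^+)\ge q^{-O(1)}H(W)(1-H(W))$, and deduced a finite exponent that depends on $q$. See~\cite{GB} for the numerical bound $6.504$ at $q=3$, and~\cite{BGNRS} for general matrices over prime fields. Exponents below $3.627$ are known for special quaternary channels of erasure type~\cite{DGGLW}. Exponents near $2$ can be reached on all channels with large kernels chosen anew for each synthesized channel~\cite{WD}. We do not compete with these larger constructions: we keep the two-by-two setting of~\cite{STA}, and ask for one transformation that serves all channels.

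We will show that \eqref{eq:polar} can be achieved with one value of $\mu$ for all $q$, and with $\mu=3.66$ for all sufficiently large $q$. As in~\cite{STA}, we first isolate the facts about random processes that are needed. They rest on the test function method of~\cite{HAU,MHU}. Put $\alpha=0.72$ and
$$
\phi(h)=w^\alpha-0.265\,w,\qquad w=h(1-h),\quad h\in[0,1].
$$
Then $w\le0.8w^\alpha\le\phi(h)\le w^\alpha$, and
\begin{equation}
\label{eq:curv}
-\phi''(h)=w^{\alpha-2}\bigl[0.2016+w(0.6336-0.53\,w^{1-\alpha})\bigr]\ge0.2\,w^{\alpha-2}.
\end{equation}
Being concave, symmetric about $1/2$ and zero at $0$, the function $\phi$ also satisfies $|\phi(h)-\phi(h')|\le\phi(|h-h'|)\le|h-h'|^\alpha$.

\begin{lemma}
\label{lem:test}
For all $h\in[0,1]$, $\frac12\bigl[\phi(h^2)+\phi(2h-h^2)\bigr]\le0.8274\,\phi(h)$.
\end{lemma}

The proof is in the Appendix. Now let $B_1,B_2,\dots$ be independent uniform signs, and let $\cF_n$ be generated by $B_1,\dots,B_n$. All processes below are adapted to $\{\cF_n\}$.

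\begin{lemma}
\label{lem:speed}
Let $0<\gamma\le1$. Suppose that $H_n\in[0,1]$ and $D_n\ge0$ satisfy
\begin{itemize}
\item[(h.1)] $H_{n+1}=H_n+\delta_n$ if $B_{n+1}=-$ and $H_{n+1}=H_n-\delta_n$ if $B_{n+1}=+$, with $\delta_n\ge0$ measurable with respect to $\cF_n$;
\item[(h.2)] $\delta_n\ge\gamma H_n(1-H_n)-D_n$;
\item[(d.1)] $E[D_n]\le2^{-n}$.
\end{itemize}
Then $E[H_n(1-H_n)]\le5\cdot2^{-n/\mu}$ for a finite $\mu$ depending only on $\gamma$. If $\gamma\ge1-10^{-6}$, one may take $\mu=3.66$.
\end{lemma}
\begin{proof}
Write $h=H_n$, $w=h(1-h)$ and $F(\delta)=\frac12[\phi(h+\delta)+\phi(h-\delta)]$. The function $F$ is nonincreasing for $\delta\ge0$, and $|F(\delta)-F(\delta')|\le|\delta-\delta'|^\alpha$. Hence $F(\delta_n)\le F(\gamma w)+D_n^\alpha$.

We bound $F(\gamma w)$ in two ways. Lemma~\ref{lem:test} bounds $F(w)$, so
$$
F(\gamma w)\le F(w)+(1-\gamma)^\alpha w^\alpha\le\bigl[0.8274+1.25(1-\gamma)^\alpha\bigr]\phi(h).
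$$
For $\gamma\ge1-10^{-6}$ the bracket is below $0.82746<2^{-1/3.66}$. For general $\gamma$, note that $x(1-x)\le2w$ when $|x-h|\le w$. Thus \eqref{eq:curv} gives
$$
F(\gamma w)\le\phi(h)-0.1(2w)^{\alpha-2}\gamma^2w^2\le(1-0.04\gamma^2)\phi(h).
$$
Let $\lambda=2^{-1/3.66}$ in the first case and $\lambda=1-0.04\gamma^2$ in the second. By Jensen's inequality and (d.1), $E\phi(H_{n+1})\le\lambda E\phi(H_n)+2^{-\alpha n}$. Therefore
$$
E[H_n(1-H_n)]\le E\phi(H_n)\le\Bigl(4^{-\alpha}+\frac1{\lambda-2^{-\alpha}}\Bigr)\lambda^n\le5\lambda^n.\qedhere
$$
\end{proof}

The next lemma turns such a bound into a statement on error probability. For $\mu>1$ and $0\le\beta<1/2$ define
$$
\rho_\mu(\beta)=1+\beta\log_2b+(1-\beta)\log_2(1-b),\qquad b=\max\{\beta,\,1-2^{1/\mu-1}\}.
$$
This function is continuous and positive, with $\rho_\mu(0)=1/\mu$. It equals $1-h_2(\beta)$ for $\beta\ge1-2^{1/\mu-1}$; when $\mu=3.66$, this range includes all $\beta\ge0.4$. The curve is due to Wang and Duursma~\cite{WD18}. We include a proof under the hypotheses that we will need.

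\begin{lemma}
\label{lem:rate}
Suppose that $H_n\in[0,1]$ satisfies (h.1), that $T_n\in[0,1]$, and that for some $\kappa\ge2$ and $\mu>1$,
\begin{itemize}
\item[(h.3)] $E[H_n(1-H_n)]\le\kappa2^{-n/\mu}$;
\item[(t.1)] $T_{n+1}\le T_n^2$ if $B_{n+1}=+$, and $T_{n+1}\le\kappa T_n$ if $B_{n+1}=-$;
\item[(t.2)] $T_n^2\le\kappa H_n$ and $H_n\le\kappa T_n$.
\end{itemize}
Then, for $0<\beta<1/2$, $\rho<\rho_\mu(\beta)$ and $n\ge n_0(\kappa,\mu,\beta,\rho)$,
$$
P\bigl(T_n\le2^{-2^{\beta n}}\bigr)\ge1-H_0-2^{-\rho n}.
$$
\end{lemma}
\begin{proof}
Let $\theta=\log_2\frac{1-b}b>0$ and $\lambda_0=\frac12(1+2^{-\theta})$. Then $\lambda_0\ge2^{-1/\mu}$ and $2^{\beta\theta}\lambda_0=2^{-\rho_\mu(\beta)}$. Choose $\lambda>\lambda_0$ with $2^{\beta\theta}\lambda<2^{-\rho}$. Then choose $g\ge\log_2(2\kappa)$ so large that
$$
\tfrac12\bigl[2^{-\theta}+(1-g^{-1}\log_2\kappa)^{-\theta}\bigr]\le\lambda.
$$
Put $G_n=\log_2(1/T_n)$ and $\Psi_n=G_n^{-\theta}\mathbf 1\{G_n\ge g\}\in[0,1]$.

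If $G_n\ge g$, then (t.1) gives $E[\Psi_{n+1}\mid\cF_n]\le\lambda\Psi_n$. If $G_n<g$, then $H_n\ge c:=4^{-g}/\kappa$ by (t.2). Since $G_{n+1}\ge g$ forces $H_{n+1}\le1/2$, in this case Markov's inequality gives
$$
E[\Psi_{n+1}\mid\cF_n]\le2(1-H_n)\le2H_n(1-H_n)/c.
$$
So $E\Psi_{n+1}\le\lambda E\Psi_n+(2\kappa/c)\lambda^n$, and $E\Psi_n=O(n\lambda^n)$. Splitting $1-H_0=E[1-H_n]$ according to the size of $G_n$ yields
$$
1-H_0\le P(G_n\ge2^{\beta n})+2^{\beta\theta n}E\Psi_n+E[H_n(1-H_n)]/c.
$$
The last two terms are $o(2^{-\rho n})$.
\end{proof}

\section{Fast polarization for $q$-ary input channels}
\label{sec:main}

Let the input alphabet $\cX$ be an Abelian group of order $q$. Fix a permutation $\pi$ of $\cX$, and write $\sigma=\pi^{-1}$. We combine two channels through
\begin{equation}
\label{eq:combine}
x_1=\pi(u_1+u_2),\qquad x_2=u_2.
\end{equation}
In~\cite{STA} the permutation acts on the second input. Placing it on the first is what makes Lemma~\ref{lem:inherit} below true. It will be useful to let the two channels differ, so we define
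\begin{align*}
\langle V_1,V_2\rangle^-(y_1,y_2\mid u_1)&=\frac1q\sum_{u_2}V_1(y_1\mid\pi(u_1+u_2))V_2(y_2\mid u_2),\\
\langle V_1,V_2\rangle^+(y_1,y_2,u_1\mid u_2)&=\frac1q\,V_1(y_1\mid\pi(u_1+u_2))V_2(y_2\mid u_2),
\end{align*}
and $W^\pm=\langle W,W\rangle^\pm$. By the chain rule,
\begin{equation}
\label{eq:chain}
H(\langle V_1,V_2\rangle^-)+H(\langle V_1,V_2\rangle^+)=H(V_1)+H(V_2).
\end{equation}
The same $\pi$ is used at every level and for every channel. For fixed $q$, encoding and successive cancellation decoding take $O(N\log N)$ operations, as in~\cite{Ari,STA}.

\begin{theorem}
\label{thm:main}
There are absolute constants $\mu_0$ and $q_0$ with the following properties.
\begin{enumerate}
\item[(i)] For every $q\ge2$ there is a permutation $\pi$ of $\mathbb Z_q$ for which \eqref{eq:polar} holds with $\mu=\mu_0$.
\item[(ii)] For every $q\ge q_0$ there is one for which \eqref{eq:polar} holds with $\mu=3.66$. If $q\ge q_0$ is a prime power, one may instead take $\cX=\mathbb F_q$ and $\pi(x)=x^{q-2}$.
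\item[(iii)] In either case, let $0<\beta<1/2$ and $\rho<\rho_\mu(\beta)$. For all $N=2^n\ge N_0(q,\beta,\rho)$, every $q$-ary channel $W$ has a polar code based on \eqref{eq:combine} with rate at least $I(W)-N^{-\rho}$ and block error probability at most $2^{-N^\beta}$ under successive cancellation decoding.
\end{enumerate}
\end{theorem}

We measure the quality of $\pi$ by a single number. Let $A_1,A_2,R$ be independent and $\cX$-valued, with $R$ uniform, and set
\begin{equation}
\label{eq:U}
U=\sigma(A_1+R)-A_2,\qquad h_i=H(A_i),\qquad h^+=H(A_2\mid U,R).
\end{equation}
Let $\gamma(\pi)$ be the largest $\gamma\le1$ such that
\begin{equation}
\label{eq:gain}
h^+\le\frac{h_1+h_2}2-\frac\gamma2\bigl[h_1(1-h_2)+h_2(1-h_1)\bigr]
\end{equation}
for all distributions of $A_1$ and $A_2$. Given $(U,R)$, each $A_i$ determines the other. Hence $h^+\le\min\{h_1,h_2\}$, and $\gamma(\pi)\ge0$. For $\gamma=1$, \eqref{eq:gain} reads $h^+\le h_1h_2$, which is the behavior of erasure channels.

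For $\Gamma\ge1$, call $\pi$ \emph{$\Gamma$-nonlinear} if
\begin{itemize}
\item[(n.1)] for all $d\ne0$ and all $e$, the equation $\sigma(x+d)-\sigma(x)=e$ has at most $\Gamma$ solutions $x$;
\item[(n.2)] $\bigl|\sum_x\xi(\sigma(x))\xi'(x)\bigr|^2\le\Gamma q$ for all characters $\xi,\xi'$ of $\cX$ with $\xi$ nontrivial.
\end{itemize}
These are the differential and linear criteria used for substitution boxes in cryptography~\cite{Nyb}.

\begin{proposition}
\label{prop:large}
There is an absolute constant $C$ such that, for $q\ge16$, every $\Gamma$-nonlinear permutation satisfies
$$
\gamma(\pi)\ge1-C\,\frac{\ln(\Gamma\ln q)}{\ln q}.
$$
\end{proposition}

\begin{proposition}
\label{prop:exist}
The permutation $x\mapsto x^{q-2}$ of $\mathbb F_q$, $q>2$, is $9$-nonlinear. A uniformly chosen permutation of $\mathbb Z_q$ is $(200\ln q)$-nonlinear with probability tending to $1$ as $q\to\infty$.
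\end{proposition}

\begin{proposition}
\label{prop:small}
Let $\cX=\mathbb Z_q$. Then $\gamma(\pi)>0$ if $\pi$ is the transposition of $0$ and $1$, or if $q$ is prime and $\pi$ is arbitrary.
\end{proposition}

The three propositions are proved in the Appendix. Inequality \eqref{eq:gain} involves a random shift $R$, whereas \eqref{eq:combine} involves none. We now show that the channels themselves supply it.

\subsection{Special case: Symmetric channels}

Call $V$ \emph{symmetric} if for each $r\in\cX$ there is a permutation $y\mapsto y^r$ of its outputs with $V(y^r\mid x+r)=V(y\mid x)$ for all $x,y$.

\begin{lemma}
\label{lem:step}
If $V_1$ is symmetric and $V_2$ is arbitrary, then \eqref{eq:gain} holds with $\gamma=\gamma(\pi)$, $h_i=H(V_i)$ and $h^+=H(\langle V_1,V_2\rangle^+)$.
\end{lemma}
\begin{proof}
Let $X_1,X_2$ be independent uniform inputs, with outputs $Y_1,Y_2$. Then
$$
H(\langle V_1,V_2\rangle^+)=H(X_2\mid\sigma(X_1)-X_2,Y_1,Y_2).
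$$
This is the average over $(y_1,y_2)$ of $H(A_2\mid\sigma(A_1)-A_2)$, where $A_1,A_2$ are independent and $A_i$ has the law of $X_i$ given $Y_i=y_i$. The output $y_1^r$ has the same probability as $y_1$, and its posterior is the law of $A_1+r$. So the average does not change when $A_1$ is replaced by $A_1+r$, nor when we then average over $r$. Now apply \eqref{eq:gain} for each $(y_1,y_2)$. Its right side is affine in each $h_i$, and $Y_1,Y_2$ are independent, so averaging gives the claim.
\end{proof}

\begin{lemma}
\label{lem:inherit}
If $V_2$ is symmetric and $V_1$ is arbitrary, then both channels $\langle V_1,V_2\rangle^\pm$ are symmetric.
\end{lemma}
\begin{proof}
Opposite shifts of $u_1$ and $u_2$ leave $x_1$ unchanged. Hence
\begin{align*}
\langle V_1,V_2\rangle^-(y_1,y_2^{-r}\mid u_1+r)&=\langle V_1,V_2\rangle^-(y_1,y_2\mid u_1),\\
\langle V_1,V_2\rangle^+(y_1,y_2^{r},u_1-r\mid u_2+r)&=\langle V_1,V_2\rangle^+(y_1,y_2,u_1\mid u_2).\qedhere
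\end{align*}
\end{proof}

If $W$ is symmetric, every $W^\bs$ is therefore symmetric, and Lemma~\ref{lem:step} gives (h.2) with $D_n=0$.

\subsection{Arbitrary channels}

Lemma~\ref{lem:inherit} asks for symmetry of the second channel only. As a result, discarding the last of the $N$ channel outputs makes all synthesized channels symmetric, at a total cost of at most one symbol of information. We do this in the analysis only.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\tilde W$ be a channel with a single output letter, and define recursively
$$
\tilde W^{\bs\pm}=\langle W^\bs,\tilde W^\bs\rangle^\pm.
$$
By Lemma~\ref{lem:inherit}, every $\tilde W^\bs$ is symmetric. Degrading either argument of $\langle\cdot,\cdot\rangle^\pm$ degrades the result, so $\tilde W^\bs$ is a degraded version of $W^\bs$. With $\bs=(B_1,\dots,B_n)$, put
$$
H_n=H(W^\bs),\qquad D_n=H(\tilde W^\bs)-H(W^\bs)\ge0.
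$$
Condition (h.1) follows from \eqref{eq:chain} and $H(W^+)\le H(W)$. Also by \eqref{eq:chain}, the two possible values of $D_{n+1}$ sum to $D_n$. Thus $E[D_n]=2^{-n}I(W)$, which gives (d.1).

Write $\gamma=\gamma(\pi)$. Degrading the \emph{first} channel and using Lemma~\ref{lem:step}, we find
\begin{align*}
H(W^{\bs+})\le H(\langle\tilde W^\bs,W^\bs\rangle^+)
&\le H_n+\frac{D_n}2-\frac\gamma2\bigl[2H_n(1-H_n)+D_n(1-2H_n)\bigr]\\
&\le H_n-\gamma H_n(1-H_n)+D_n.
\end{align*}
This is (h.2), so Lemma~\ref{lem:speed} applies whenever $\gamma(\pi)>0$.

By Proposition~\ref{prop:large}, the permutations of Proposition~\ref{prop:exist} have $\gamma(\pi)\ge1-10^{-6}$ once $q$ is at least some constant $q_0$. This proves (ii). Proposition~\ref{prop:small} gives a finite $\mu$ for each of the finitely many $q<q_0$, and (i) follows.

For (iii), let $Z(x,x')=\sum_y\sqrt{W(y\mid x)W(y\mid x')}$. Let $T(W)$ and $Z(W)$ be its maximum and its average over $x\ne x'$. The corresponding quantities for $W^\pm$ satisfy
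\begin{align*}
Z^+(x,x')&=\frac1q\sum_uZ(\pi(u+x),\pi(u+x'))\,Z(x,x'),\\
Z^-(x,x')&\le\frac1q\sum_{v,v'}Z(\pi(x+v),\pi(x'+v'))\,Z(v,v').
\end{align*}
For $x\ne x'$, each term of the last sum has a factor with distinct arguments. Hence $T(W^+)\le T(W)^2$ and $T(W^-)\le qT(W)$. It is shown in~\cite[Prop.~3]{STA} that
$$
\log_q\frac q{1+(q-1)Z(W)}\le I(W)\le\log_q\frac q2+(\log_q2)\sqrt{1-Z(W)^2}.
$$
Since $T(W)/q^2\le Z(W)\le T(W)$, these give $H(W)\le2qT(W)$ and $T(W)^2\le2q^5H(W)$. So Lemma~\ref{lem:rate} applies to $T_n=T(W^\bs)$ with $\kappa=2q^5$.

Choose $\beta'\in(\beta,1/2)$ with $\rho<\rho_\mu(\beta')$, and send data on the channels with $T(W^\bs)\le2^{-N^{\beta'}}$. For large $N$ the rate is at least $I(W)-N^{-\rho}$. The maximum-likelihood error probability of $W^\bs$ is at most $(q-1)Z(W^\bs)$~\cite[Prop.~2]{STA}. Averaged over the frozen symbols, and hence for some choice of them, the block error probability is at most $Nq2^{-N^{\beta'}}\le2^{-N^\beta}$.
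\end{proof}

By Proposition~\ref{prop:small}, the proof also applies when $q$ is prime and $\pi$ is the identity, with an exponent that depends on $q$. It thus contains~\cite[Thm.~1]{STA}.

\section{Complementary Remarks}

\subsection{Limits of Latin-square transformations}

By a \emph{Latin-square transformation} we mean a map $(u_1,u_2)\mapsto(u_1*u_2,\tau(u_2))$, where $\tau$ is a permutation and $*$ is bijective in each argument. This class includes \eqref{eq:combine} and the transformations of~\cite{STA}.

\begin{theorem}
\label{thm:converse}
Let $W$ be the $q$-ary erasure channel with erasure probability $1/2$, and take any Latin-square transformation.
\begin{enumerate}
\item[(i)] If $1<\mu<3.579$, the bound in \eqref{eq:polar} fails for $W$, whatever constant replaces $5$.
\item[(ii)] Let $0<\beta<1/2$. A polar code for $W$ with block error probability at most $2^{-N^\beta}$ under successive cancellation decoding, with ties broken at random, has rate at most $I(W)-N^{-(1-h_2(\beta))-o(1)}$.
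\end{enumerate}
\end{theorem}
\begin{proof}
Either $x_i$ alone is independent of $u_1$, and either $x_i$ together with $u_1$ determines $u_2$. So $W^\bs$ is equivalent to an erasure channel, and its erasure probability $z_\bs$ follows the binary recursion $z\mapsto2z-z^2$, $z\mapsto z^2$.

It is proved in~\cite{HAU} that a binary polar code whose Bhattacharyya parameters sum to at most a fixed constant has gap to capacity $\Omega(N^{-1/3.579})$. If (i) were false, Lemma~\ref{lem:rate} with $T_n=H_n$ and small $\beta$ would contradict this.

For (ii), a data index must have $z_\bs\le2\cdot2^{-N^\beta}$. If $\bs$ has $k$ plus signs, then $z_\bs\ge2^{-2^k}$. So for large $n$ all $\bs$ with $k=\lfloor\beta n\rfloor-2$ are frozen. Those that begin with $m=\lceil\log_2(n+1)\rceil$ plus signs have $z_\bs\le2^n2^{-2^m}\le1/2$, and there are $\binom{n-m}{k-m}=N^{h_2(\beta)-o(1)}$ of them. The claim follows because the gap to capacity equals
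$$
\frac1N\sum_{\bs\text{ frozen}}(1-z_\bs)-\frac1N\sum_{\bs\text{ data}}z_\bs.\qedhere
$$
\end{proof}

For $q\ge q_0$ and $0.4\le\beta<1/2$, the power of $N$ in Theorem~\ref{thm:main}(iii) is therefore the best that this class can guarantee. The best worst-case scaling exponent for large $q$ lies between $3.579$ and $3.66$. We have not proved that it tends to the exponent of the erasure channel. The constant $q_0$ given by the proof is very large, and $\mu_0$ is not explicit.

\subsection{Randomized transformations}

Consider the transformations of~\cite{STA} that use a uniformly random permutation or a uniformly random nonzero multiplier. There the random map sends any two distinct letters to a pair whose difference is uniform on $\cX\setminus\{0\}$. Use this map in place of $a\mapsto\sigma(a+R)$ in \eqref{eq:U}. Then \eqref{eq:hash} below holds with $Q=q-1$ by the same proof, and so does \eqref{eq:fourier}, by computing the collision probability of $U$. These are the only places where the proof of Proposition~\ref{prop:large} uses the choice of the map. Hence Lemma~\ref{lem:speed} applies with $D_n=0$, and these transformations also satisfy \eqref{eq:polar} with $\mu=3.66$ for all sufficiently large $q$ for which they are defined.

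\appendix

\subsection{Proof of Proposition~\ref{prop:large}}

Sans-serif letters denote quantities in nats. Let $L=\ln q$ and $Q=q/\Gamma$. For a distribution $p$ on $\cX$ put
$$
\sI(p)=L-\sH(p),\qquad\chi(p)=q\sum_ap(a)^2-1,\qquad k(p)=\ln(1+\chi(p)).
$$
By Jensen's inequality, $\sI(p)\le k(p)$. In the setting of \eqref{eq:U}, let $p_i$ be the law of $A_i$. Write $\sH_i=Lh_i$, $\sI_i=L-\sH_i$, $\sH^+=Lh^+$, and
$$
J=J(p_1,p_2)=L-\sH(U\mid R).
$$
The function $J$ is convex in each argument, and $J\le\min\{\sI_1,\sI_2\}$. The chain rule $\sH(U\mid R)+\sH^+=\sH_1+\sH_2$ gives two expressions for the excess over the erasure value:
$$
\Delta:=\sH^+-\frac{\sH_1\sH_2}L=J-\frac{\sI_1\sI_2}L.
$$

\subsubsection{Two basic estimates}
The first is the usual collision argument for universal hashing~\cite{CW}. Let $r_i=1/p_i(A_i)-1$. Then
\begin{equation}
\label{eq:hash}
\sH^+\le E\ln(1+r_1r_2/Q).
\end{equation}
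Indeed,
$$
\sH^+=\sH(A_1,A_2\mid U,R)=E\ln\frac{\sum_ap_1(a)\,p_2\bigl(A_2+\sigma(a+R)-\sigma(A_1+R)\bigr)}{p_1(A_1)p_2(A_2)}.
$$
The term $a=A_1$ contributes $1$ to the ratio. For $a\ne A_1$ the argument of $p_2$ differs from $A_2$. By (n.1), given $(A_1,A_2)$, it takes each other value with probability at most $1/Q$. Jensen's inequality for the average over $R$ gives \eqref{eq:hash}.

The second estimate is
\begin{equation}
\label{eq:fourier}
J(p_1,p_2)\le\ln\bigl(1+\chi(p_1)\chi(p_2)/Q\bigr).
\end{equation}
By Parseval's identity, $\chi(p_i)=\sum_{\xi\ne1}|E\xi(A_i)|^2$. For $\xi\ne1$ expand $\xi\circ\sigma=\sum_{\xi'}c_{\xi'}\xi'$. Here $c_1=0$ since $\sigma$ is a permutation, and $|c_{\xi'}|^2\le1/Q$ by (n.2). So
$$
E\bigl|E[\xi(U)\mid R]\bigr|^2=|E\xi(A_2)|^2\sum_{\xi'}|c_{\xi'}|^2|E\xi'(A_1)|^2\le|E\xi(A_2)|^2\chi(p_1)/Q.
$$
Summing over $\xi\ne1$ bounds the average of $\chi$ for the law of $U$ given $R$. Jensen's inequality then gives \eqref{eq:fourier}.

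We will combine these with a scalar inequality. With $\ell=\ln(1+Q)$,
\begin{equation}
\label{eq:scalar}
\ln(1+st/Q)\le\frac{\ln(1+s)\ln(1+t)}\ell\qquad\text{for }0\le s,t\le Q.
\end{equation}
This holds because $a\mapsto\ln(1+(e^a-1)t/Q)$ is convex, vanishes at $a=0$, and equals $\ln(1+t)$ at $a=\ell$.

Let $\eta=\ln(\Gamma L)/L$. Since $q\ge16$, we have $\eta\ge1/L$. As $\gamma(\pi)\ge0$ and $C$ may be enlarged, we may assume that $\eta$ is below a small absolute constant. Then $L$ is large, and $\ell\ge(1-\eta)L$, so $1/\ell\le(1+2\eta)/L\le2/L$. In particular,
\begin{equation}
\label{eq:ell}
\frac{st}\ell\le\frac{st}L+\eta(s+t)\qquad\text{for }0\le s,t\le L.
\end{equation}

\subsubsection{Proof that $\Delta\le4\eta(\sH_1+\sH_2)$}
Let $j_i=\ln(1+r_i)$ and $M=\Gamma L$. Then $Ej_i=\sH_i$ and $Er_i\le q$. Suppose that $r_1>Q$, so that $j_1>\ell$. Since $r_2/(1+r_2)\le j_2$, we have $1+r_1r_2/Q\le(1+r_2)(1+r_1j_2/Q)$. Using $\ln(1+x)\le\ln M+x/M$, we get
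$$
\ln(1+r_1r_2/Q)\le j_2+\ln M+\frac{r_1j_2}{qL}\le\frac{j_1(j_2+\ln M)}\ell+\frac{r_1j_2}{qL}.
$$
The case $r_2>Q$ is symmetric, and \eqref{eq:scalar} covers the remaining case. So we always have
$$
\ln(1+r_1r_2/Q)\le\frac{j_1j_2+(j_1+j_2)\ln M}\ell+\frac{r_1j_2+r_2j_1}{qL}.
$$
Take expectations, and use \eqref{eq:hash}, \eqref{eq:ell} and $\ln M=\eta L$. This gives the claim.

\subsubsection{Proof that $\Delta\le13\eta(\sI_1+\sI_2)$}
Suppose first that $\sI_1+\sI_2\ge\ln L$. For any distributions $p,p'$,
\begin{equation}
\label{eq:kk}
J(p,p')\le k(p)k(p')/\ell.
\end{equation}
This follows from \eqref{eq:fourier} and \eqref{eq:scalar} if $k(p),k(p')\le\ell$, and from $J\le\min\{k(p),k(p')\}$ otherwise.

Given $A$ with law $p$, let $K=\max\{0,\lceil\ln(qp(A))\rceil\}$, which takes at most $L+2$ values. Let $t_m=P(K=m)$, and let $p^{(m)}$ be the law of $A$ given $K=m$. Then $k(p^{(m)})\le\ln(q\max p^{(m)})\le m+\ln(1/t_m)$. Each term of $\sI(p)=\sum_ap(a)\ln(qp(a))$ is at least $-1/(eq)$, so $EK\le\sI(p)+1+1/e$. Hence
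$$
\sum_mt_mk(p^{(m)})\le\sI(p)+2+\ln(L+2)\le\sI(p)+2\ln L.
$$
Decompose both $p_1$ and $p_2$ in this way. Convexity and \eqref{eq:kk} give
$$
J\le\frac{(\sI_1+2\ln L)(\sI_2+2\ln L)}\ell\le\frac{\sI_1\sI_2+6(\sI_1+\sI_2)\ln L}\ell.
$$
The claim follows from \eqref{eq:ell} and $(\ln L)/\ell\le2\eta$.

Now suppose that $\sI_1+\sI_2<\ln L$. Let $\psi(t)=t\ln t-t+1\ge0$ and $f_i=qp_i$, so that $\sI_i=\frac1q\sum_a\psi(f_i(a))$. By Taylor's formula,
\begin{equation}
\label{eq:taylor}
(t-1)^2\le2\max\{1,t\}\,\psi(t).
\end{equation}
Let $S_i=\{a:f_i(a)>q^{1/4}\}$ and $b_i=p_i(S_i)$. Then $\sI_i\ge b_i(L/4-1)$, so $b_i\le5\sI_i/L\le1/2$. Let $p_i'$ be $p_i$ conditioned on the complement of $S_i$. We have
$$
(1-b_i)\sI(p_i')=\sum_{a\notin S_i}p_i(a)\ln f_i(a)+(1-b_i)\ln\frac1{1-b_i}\le\sI_i-\frac{b_iL}4+b_i\le\sI_i.
$$
Also, $\chi(p_i')$ is the variance of $f_i\mathbf 1_{S_i^c}/(1-b_i)$ under the uniform law. By \eqref{eq:taylor}, and since $\psi(f_i)\ge1$ on $S_i$,
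$$
\chi(p_i')\le\frac4q\sum_a\bigl(f_i(a)\mathbf 1_{S_i^c}(a)-1\bigr)^2\le8q^{1/4}\sI_i.
$$
Convexity in the first argument and then in the second, followed by \eqref{eq:fourier}, gives
$$
J\le b_1\sI_2+(1-b_1)\bigl[b_2\sI(p_1')+J(p_1',p_2')\bigr]\le\Bigl(\frac{10}L+\frac{64\Gamma}{\sqrt q}\Bigr)\sI_1\sI_2\le\frac{11\,\sI_1\sI_2}L.
$$
The last step uses $\Gamma L=q^\eta$. Since $\sI_1/L\le\eta$, we get $\Delta\le10\eta\sI_2$, and the claim holds in this case too.

\subsubsection{Conclusion}
Let $s=h_1+h_2$. We have shown that $h^+\le h_1h_2+13\eta\min\{s,2-s\}$. Moreover,
$$
h_1(1-h_2)+h_2(1-h_1)\ge s-s^2/2\ge\tfrac12\min\{s,2-s\}.
$$
So \eqref{eq:gain} holds with $\gamma=1-52\eta$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:exist}}

The first statement is classical~\cite{Nyb}. Here $\sigma=\pi$ inverts the nonzero elements. For $x\notin\{0,-d\}$ the equation in (n.1) reads $ex(x+d)=-d$, so it has at most four solutions in all. The sum in (n.2) vanishes if $\xi'$ is trivial. Otherwise it is $1$ plus a Kloosterman sum, whose modulus is at most $2\sqrt q$~\cite[Thm.~5.45]{LN}.

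Now let $\sigma$ be a uniform permutation of $\mathbb Z_q$, with $q$ large, and let $j=\lceil\ln q\rceil$. If the equation in (n.1) has $3j$ solutions, then $j$ of them have disjoint pairs $\{x,x+d\}$. For given $d$ and $e$ this has probability at most
$$
\binom qj(q-2j)^{-j}\le\frac{2^j}{j!}=o(q^{-2}).
$$
The real and imaginary parts of the sum in (n.2) have mean zero, and change by at most $4$ when two values of $\sigma$ are exchanged. Expose the values one at a time and apply Azuma's inequality. Each part exceeds $10\sqrt{q\ln q}$ in modulus with probability at most $2q^{-100/32}=o(q^{-2})$. A union bound over $(d,e)$ and $(\xi,\xi')$ finishes the proof.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:small}}

As in~\cite{GV}, we treat the two ends of the entropy range separately. Every permutation is $q$-nonlinear, so \eqref{eq:hash} and \eqref{eq:fourier} hold with $Q=1$. Let
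$$
G(p_1,p_2)=\tfrac12(\sH_1+\sH_2)-\sH^+=\tfrac12(\sI_1+\sI_2)-J\ge0.
$$
Put $\epsilon=\max_i(1-\max_ap_i(a))$. Then $E\sqrt{r_i}=\sum_a\sqrt{p_i(a)(1-p_i(a))}\le q\sqrt\epsilon$. As $\ln(1+x)\le\sqrt x$, \eqref{eq:hash} gives $\sH^+\le q^2\epsilon$, while $\sH_1+\sH_2\ge\epsilon\ln(1/\epsilon)$. So $G\ge\frac14(\sH_1+\sH_2)$ when both laws are near point masses. By \eqref{eq:fourier} and \eqref{eq:taylor}, $J\le4q^2\sI_1\sI_2$. So $G\ge\frac14(\sI_1+\sI_2)$ when both laws are near uniform. In these open neighborhoods, \eqref{eq:gain} holds with $\gamma=1/2$. By compactness, it remains to show that the continuous function $G$ has no zero outside them.

Suppose that $G=0$. For each $r$, the variable $A'=\sigma(A_1+r)$ then satisfies $H(A'-A_2)=H(A')=H(A_2)$. So $A'-A_2$ is independent of $A'$, and also of $A_2$. Thus the law of each of $A',A_2$ is invariant under the differences of points in the support of the other. It follows that both are uniform on cosets of the subgroup $K$ of translations that fix $p_2$.

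The cases $K=\{0\}$ and $K=\cX$ lie in the neighborhoods above, which settles the case of prime $q$. Otherwise $K=d\mathbb Z_q$ for a divisor $d$ of $q$ with $1<d<q$. Every translate of the support of $p_1$ is the image under $\pi$ of a coset of $K$, so any two translates are equal or disjoint. This support is therefore a coset of a subgroup of order $|K|$, which in $\mathbb Z_q$ must be $K$. Hence $\sigma(K)$ is a coset of $K$. For the transposition this is impossible, since $\sigma(K)$ contains both $1$ and $d$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:test}}

By symmetry we may take $0<h\le1/2$. Put $A=h(1+h)$ and $B=(1-h)(2-h)$, so that $A+B=2-2w$. The values of $x(1-x)$ at $h^2$ and $2h-h^2$ are $wA$ and $wB$. The lemma is thus equivalent to
$$
f(w):=\tfrac12(A^\alpha+B^\alpha)\le g(w):=0.8274+0.265\,w^{0.28}(0.1726-w),\qquad0<w\le\tfrac14.
$$
The function $g$ is concave. We claim that $f$ is concave too. With $x=1-2h$ we have $A=(1-x)(3-x)/4$, $B=(1+x)(3+x)/4$ and $x^2=1-4w$. Hence
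$$
f(w)=(3/4)^\alpha\sum_{k\ge0}c_{2k}(1-4w)^k,\qquad\text{where }\sum_nc_nx^n=(1-x)^\alpha(1-x/3)^\alpha.
$$
Logarithmic differentiation gives
$$
3(n+1)c_{n+1}=4(n-\alpha)c_n-(n-1-2\alpha)c_{n-1},
$$
from which $c_3=-0.0123\ldots$ and $c_4=-0.0122\ldots$. If $n\ge4$ and $c_n\le c_{n-1}/2<0$, the recursion gives $c_{n+1}\le\frac23c_n\le c_n/2$. So $c_n<0$ for all $n\ge3$, which proves the claim.

A concave function lies below its tangents and above its chords. It is therefore enough to cover $[0,1/4]$ by intervals, each with a tangent $t$ of $f$ that lies below $g$ at both endpoints. The slope of the tangent is
$$
f'(w)=\frac\alpha2\cdot\frac{(1+2h)A^{\alpha-1}-(3-2h)B^{\alpha-1}}{1-2h}.
$$
The following six tangents do this. The entries are correct to within $2\cdot10^{-5}$.
\begin{center}
\begin{tabular}{cc|cc|cc}
tangent at $h=$&$[w_1,w_2]$&$t(w_1)$&$g(w_1)$&$t(w_2)$&$g(w_2)$\\\hline
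0.005&$[0,\,0.015]$&0.82663&0.82740&0.83742&0.84029\\
0.05&$[0.015,\,0.07]$&0.83839&0.84029&0.83993&0.84031\\
0.1&$[0.07,\,0.11]$&0.83943&0.84031&0.83614&0.83634\\
0.15&$[0.11,\,0.145]$&0.83600&0.83634&0.83146&0.83166\\
0.2&$[0.145,\,0.18]$&0.83140&0.83166&0.82594&0.82619\\
0.3&$[0.18,\,0.25]$&0.82603&0.82619&0.81322&0.81349
\end{tabular}
\end{center}
\hfill$\square$

\end{document}
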